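# COMPLEXITY OF LCPS THAT ARE $P_*(\kappa)$ ON A SUBSPACE: A CONDITIONAL THRESHOLD AT $\kappa=1/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear complementarity problems with side constraints $Ax=b$, where the matrix is required to satisfy the $P_*(\kappa)$ inequality only on the null space of $A$. For $\kappa=0$ such a matrix can be replaced by a positive semidefinite one. For every $\kappa>0$ we give a $7\times7$ matrix that is $P_*(\kappa)$ on a hyperplane and agrees there with no $P_*(\kappa')$ matrix, for any $\kappa'$. Nevertheless, for rational data and $\kappa\le 1/4$ the problem can be solved in polynomial time. For each fixed $\kappa>1/4$ its solvability cannot be decided in quasi-polynomial time, unless every problem in NP has a randomized quasi-polynomial algorithm.

## 1. Introduction

We are concerned with the linear complementarity problem (LCP)

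$$s=Mx+q,\quad xs=0,\quad x\ge0,\quad s\ge0, \tag{1}$$

and with its constrained form

$$s=Mx+q,\quad Ax=b,\quad xs=0,\quad x\ge0,\quad s\ge0, \tag{2}$$

where $M\in\mathbb R^{n\times n}$ and $A$ has any number of rows.

Kojima et al. [11] proved that (1) is solvable in polynomial time when $M$ is a $P_*(\kappa)$ matrix and $\kappa$ is fixed. Kim and Cho [10] obtained large-update iteration bounds proportional to $1+2\kappa$ for a family of eligible kernel functions, and Lesaja and Roos [13] treated the whole eligible class. Recently Ma, Végh and Vladu [14] obtained a bound with the factor $\sqrt{1+\kappa}$, and E.-Nagy and Végh [3] studied the reduction of $\kappa$ by rescaling. Horizontal and geometric formulations with an affine space of dimension $n$ are equivalent to (1) by [1].

In the step size analysis of [10], the $P_*(\kappa)$ inequality is applied only to the search direction (see (12) there). In (2), every feasible direction lies in $\ker A$. This suggests a question: *is it enough to assume the inequality on $\ker A$?*

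For $\kappa=0$ it is enough, since (2) is then a convex quadratic program [12]. One can also change the matrix. If $P$ is the orthogonal projector onto $\ker A$, then $MP-PM^T(I-P)$ is positive semidefinite and agrees with $M$ on $\ker A$. This is a linear case of the extension theory of monotone operators; see [15] and [7]. A similar extension for $\kappa>0$ would turn (2) into an ordinary $P_*(\kappa)$ LCP, followed by the intersection of its polyhedral solution set (see [9]) with an affine space.

In this paper we prove three results.

- For every $\kappa>0$ an extension may fail to exist, even if $\kappa$ is allowed to increase (Theorem 3.3).
- For $\kappa\le1/4$ and rational data, (2) is still solvable in polynomial time (Theorem 5.1).
- For each fixed $\kappa>1/4$ there is no quasi-polynomial algorithm, unless NP has randomized quasi-polynomial algorithms (Theorem 5.7).

As far as we know, polynomial solvability under this hypothesis was known only for $\kappa=0$, and no hardness result was known for any fixed $\kappa$. The NP-completeness theorem in [11] concerns $P_0$ matrices, which need not admit a finite $\kappa$.

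Section 2 contains the definitions, the results we quote and the algorithm. Section 3 treats the solution set and the extension problem. Section 4 constructs the systems of tests used for the lower bound, and Section 5 proves the two complexity theorems.

The product $xs$ is componentwise, $e_j$ is the $j$-th unit vector, and $\operatorname{supp}x=\{i:x_i\neq0\}$. We write $\mathcal S$ for the set of $x$ that solve (2). Random choices from finite sets are uniform. A bound is *quasi-polynomial* in $N$ if it has the form $2^{(\log N)^{O(1)}}$.

## 2. Preliminaries

For $x,s\in\mathbb R^n$ put

$$\sigma_+(x,s)=\sum_i\max\{x_is_i,0\},\qquad \sigma_-(x,s)=\sum_i\max\{-x_is_i,0\}.$$

**Definition 2.1.** Let $\kappa\ge0$. A subspace $L\subset\mathbb R^n\times\mathbb R^n$ is $P_*(\kappa)$ if $\sigma_-\le(1+4\kappa)\sigma_+$ on $L$. A matrix $M$ is *$P_*(\kappa)$ on a subspace* $H\subset\mathbb R^n$ if $\{(x,Mx):x\in H\}$ is $P_*(\kappa)$.

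For $H=\mathbb R^n$ this is the definition in [11].

**Definition 2.2.** $\mathrm{CP}(\kappa)$ is the following problem: given rational $M,q,A,b$ such that $M$ is $P_*(\kappa)$ on $\ker A$, decide whether (2) has a solution.

As usual, the hypothesis on $M$ is a promise, which an algorithm need not verify. We quote three results.

**Lemma 2.3** (Theorem 6.4.1 in [6]). *Let $\mathcal P\subset\mathbb R^n$ be a polyhedron that can be defined by rational inequalities, each of encoding length at most a given $\nu$. Suppose that an oracle, given a rational $x$, either confirms $x\in\mathcal P$ or returns a rational $c\ne0$ with $c^Tx'<c^Tx$ for all $x'\in\mathcal P$. Then one can find a point of $\mathcal P$, or conclude that $\mathcal P=\emptyset$, in oracle-polynomial time in $n$ and $\nu$.*

**Lemma 2.4** ([19]). *There is a randomized polynomial time map from Boolean formulas of length $N$ to 3-CNF formulas with the following properties. An unsatisfiable input always gives an unsatisfiable output. A satisfiable input gives, with probability at least $N^{-O(1)}$, an output with exactly one satisfying assignment.*

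**Lemma 2.5** (Section 4 in [16]). *Let $\mathbb F$ be a field of prime order greater than $2d+1$, let $F:\mathbb F^m\to\mathbb F$, and let $\gamma<1/(2(d+2)^2)$. Suppose that $\tau\mapsto F(\xi+\tau\zeta)$ is a polynomial of degree at most $d$ for all but a fraction $\gamma$ of the pairs $(\xi,\zeta)$. Then $F$ agrees with a polynomial of total degree at most $d$ at all but a fraction $2\gamma$ of the points.*

For $\kappa\le1/4$ we solve (2) by the ellipsoid method of Lemma 2.3 with the following oracle.

**Algorithm**

```
Input: the data M, q, A, b and a rational vector x;
begin
    s := Mx + q;
    if one of Ax = b, x ≥ 0, s ≥ 0 is violated then
        return the normal of a violated inequality;
    J := { i : x_i s_i > 0 };
    if J is empty then return "x is a solution";
    c := sum over i in J of ( s_i e_i + x_i M^T e_i );
    if c ≠ 0 then return c else return e_1;
end
```

## 3. The $P_*(\kappa)$ property on a subspace

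The first lemma is the standard consequence of column sufficiency; see [5] for general formulations.

**Lemma 3.1.** *If $M$ is $P_*(\kappa)$ on $\ker A$, then there is an index set $B$ such that*

$$\mathcal S=\{x\ge0:\ Ax=b,\ s=Mx+q\ge0,\ s_i=0\ (i\in B),\ x_i=0\ (i\notin B)\}.$$

*Proof.* For $x,x'\in\mathcal S$ we have $x-x'\in\ker A$ and $(x-x')(s-s')=-xs'-x's\le0$. Thus $\sigma_+=0$ for this difference, so $\sigma_-=0$ and $xs'=0$. Let $B$ be the union of the supports of all $x\in\mathcal S$. Then $\mathcal S$ is contained in the displayed set. The reverse inclusion is clear. □

The next lemma is a strict form of the familiar estimate $s^Tx'+x^Ts'\le(1+4\kappa)x^Ts$ (cf. [11]).

**Lemma 3.2.** *Let $M$ be $P_*(\kappa)$ on $\ker A$ with $\kappa\le1/4$. Suppose that $Ax=b$, $x\ge0$, $s=Mx+q\ge0$ and $J=\{i:x_is_i>0\}\ne\emptyset$. Then every $x'\in\mathcal S$, with $s'=Mx'+q$, satisfies*

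$$\sum_{i\in J}(s_ix_i'+x_is_i')<2x^Ts. \tag{3}$$

*Proof.* Put $u_i=s_ix'_i+x_is'_i\ge0$. Then $(x-x')_i(s-s')_i=x_is_i-u_i$. With $\sigma_\pm$ evaluated at $(x-x',s-s')$, we get

$$\sum_{i=1}^nu_i-x^Ts=\sigma_--\sigma_+\le4\kappa\sigma_+\le\sigma_+=\sum_{i\in J}\max\{x_is_i-u_i,0\}.$$

If $u_i>0$ for some $i\in J$, the last sum is less than $x^Ts$, and (3) follows. Otherwise the left side of (3) is zero. □

We turn to extensions. The example below comes from the classical construction of a harmonic conjugate by a complete quadrilateral.

**Theorem 3.3.** *For every $\kappa>0$ there are a matrix $M\in\mathbb R^{7\times7}$ and a hyperplane $H\subset\mathbb R^7$ through the origin such that $M$ is $P_*(\kappa)$ on $H$, but no $P_*(\kappa')$ matrix, for any $\kappa'\ge0$, agrees with $M$ on $H$.*

*Proof.* Let $\epsilon>0$ be small and $\lambda=1+\epsilon$. Put

$$\begin{aligned}x(a,b)&=(a,\ a,\ b,\ b,\ a+\lambda b,\ a-b,\ a+\lambda b),\\ y(a,b,c)&=(a+c,\ a-c,\ b+c,\ b-c,\ a+b,\ a-b,\ a+\lambda b+c).\end{aligned}$$

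Let $X$ and $Y$ be the ranges of these two maps, and let $L=X\times Y^\perp$. Then $\dim L=2+4=6$.

*(i) $L$ is $P_*(\kappa)$ for small $\epsilon$.* Let $x=x(a,b)$. If $|a+b|\ge|b|/2$, take $y=y(a,b,0)$. It differs from $x$ only in the fifth component, and $|x_5-y_5|\le2\epsilon|y_5|$. If $|a+b|<|b|/2$, take $y=y(a,\lambda b,-\epsilon\lambda b)$. Then $y_5=x_5$ and $y_7=x_7$, while the other components satisfy $|x_i|\ge|b|/2$ and $|y_i-x_i|=O(\epsilon|b|)$.

In both cases $y_i=d_ix_i$ with $d_i=1+O(\epsilon)$, uniformly in $a,b$. For $s\in Y^\perp$ we obtain

$$0=y^Ts\le(\max_i d_i)\,\sigma_+(x,s)-(\min_i d_i)\,\sigma_-(x,s),$$

which proves (i).

*(ii) If $\hat L\supset L$ is a $P_*(\kappa')$ subspace, then $\hat L=L$.* Let $\hat X$ and $\hat S$ be the projections of $\hat L$ on the two factors.

We claim that if $x\in X$ and $x_j\ne0$, then some $w\in\hat S^\perp$ satisfies $j\in\operatorname{supp}w\subset\operatorname{supp}x$. Otherwise $e_j\in\hat S+\operatorname{span}\{e_i:x_i=0\}$, so there is $(x',s)\in\hat L$ with $xs=x_je_j$. The pair $(x'+\tau x,s)\in\hat L$ has the products $x's+\tau x_je_j$. As $\tau x_j\to-\infty$, its $\sigma_-$ tends to infinity and its $\sigma_+$ stays bounded, a contradiction. In the same way, if $s\in Y^\perp$ and $s_j\ne0$, then some $w\in\hat X^\perp$ satisfies $j\in\operatorname{supp}w\subset\operatorname{supp}s$.

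The space $X$ contains nonzero vectors that vanish on $\{1,2\}$, on $\{3,4\}$ and on $\{5,7\}$, respectively. Hence so does $\hat S^\perp\subset Y$. In $Y$ such vectors are multiples of $y(0,1,0)$, $y(1,0,0)$ and $y(1,-1,\epsilon)$. These span $Y$, so $\hat S=Y^\perp$.

The space $Y^\perp$ contains $e_1+e_4-e_5$, $e_2+e_3-e_5$, $e_1-e_3-e_6$ and $e_2-e_4-e_6$. The vectors of $X^\perp$ supported within the same four sets are the multiples of

$$e_1+\lambda e_4-e_5,\quad e_2+\lambda e_3-e_5,\quad e_1-e_3-e_6,\quad e_2-e_4-e_6.$$

So these four vectors lie in $\hat X^\perp$, and they are independent because $\lambda\ne1$. Since $e_7\notin Y$, the space $Y^\perp$ contains a vector with nonzero seventh component, and hence so does $\hat X^\perp$. Thus $\dim\hat X^\perp\ge5$ and $\hat X=X$. This proves (ii).

Finally, interchange $x_i$ and $s_i$ for all $i\notin\{1,3\}$. This does not change $\sigma_\pm$. The new first factor determines the element of $L$, because $x_1,x_3$ determine $x\in X$ and no nonzero vector of $Y^\perp$ is supported in $\{1,3\}$. So $L$ becomes the graph of a linear map on a six-dimensional subspace $H$. Let $M$ be any matrix that extends this map. The graph of a $P_*(\kappa')$ matrix agreeing with $M$ on $H$ would have dimension seven, contrary to (ii). □

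## 4. Test systems and their properties

A *test system* consists of a finite set of *cells*, which take values in a finite field $\mathbb F$, and a finite list $\mathcal T$ of *tests*. Test $i$ has a nonempty set $V_i$ of cells, its *scope*, and a set of accepted elements of $\mathbb F^{V_i}$, its *labels*. Every cell lies in some scope. The system is *satisfiable* if some assignment of values to all cells passes every test.

For a set $Z$ of cells, let $\operatorname{hit}(Z)$ be the probability that the scope of a random test meets $Z$. Let $\operatorname{amb}(Z)$ be the probability that a random test has two distinct labels that agree outside $Z$.

**Definition 4.1.** Let $0<\eta<1$. A test system is *$\eta$-rigid* if the following conditions hold.

(R1) For any two assignments, the probability that both pass a random test and differ on its scope is at most $\eta$.

(R2) $\operatorname{hit}(Z)\ge\frac12\min\{\operatorname{amb}(Z)/\eta,\,1\}$ for every set $Z$ of cells.

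We construct rigid systems from the arithmetization of [2] and the degree reduction operators of [17].

Let $\varphi$ be a 3-CNF formula of length $N$. Add variables forced to be $0$, so that the variables are indexed by $\{0,1\}^k$ with $k=O(\log N)$. Add the clause $z\vee\bar z\vee z$ for every variable $z$, and repeat literals so that each clause has exactly three. The number of satisfying assignments is unchanged.

Put $m=3k+3$ and $d=2m$. Let $\mathbb F$ have order $Q$, the least prime with $Q\ge14(m+4)/\eta$. Write points of $\mathbb F^m$ as $\xi=(z_1,z_2,z_3,c_1,c_2,c_3)$ with $z_l\in\mathbb F^k$. A point of $\{0,1\}^m$ represents the clause "for some $l$, variable $z_l$ has the value $c_l$". Let $\Phi$ be the multilinear polynomial that equals $1$ at the clauses of $\varphi$ and $0$ elsewhere on $\{0,1\}^m$.

The cells are the entries of tables $G:\mathbb F^k\to\mathbb F$ and $F_0,\dots,F_m:\mathbb F^m\to\mathbb F$. Put $G_l(\xi)=G(z_l)$. We say that the point $\xi$ *reads* the cells $G_1(\xi),G_2(\xi),G_3(\xi),F_0(\xi),\dots,F_m(\xi)$.

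For $\xi,\zeta\in\mathbb F^m$ let $\ell_0(\tau)=\xi+\tau\zeta$. For $1\le j\le m$ let $\ell_j(\tau)$ be $\xi$ with its $j$-th coordinate replaced by $\tau$, and define

$$(\Lambda_jF)(\xi)=(1-\xi_j)F(\ell_j(0))+\xi_jF(\ell_j(1)).$$

On polynomials, $\Lambda_j$ replaces every positive power of $\xi_j$ by $\xi_j$. It does not raise the degree, and it preserves the values on $\{0,1\}^m$.

There is one *basic test* for each pair $(\xi,\zeta)$. Its scope consists of all cells read on the lines $\ell_0,\dots,\ell_m$. It accepts if each of the $m+4$ functions $G_l,F_j$ is a polynomial in $\tau$ of degree at most $d$ on each of these lines, and the equations

$$\begin{gathered}G_1=\Lambda_jG_1\ \ (1\le j\le k),\qquad F_0=\Phi\prod_{l=1}^3(G_l-c_l),\\ F_j=\Lambda_jF_{j-1}\ \ (1\le j\le m),\qquad F_m=0\end{gathered} \tag{4}$$

hold at $\xi$.

A satisfying assignment of $\varphi$ gives a *canonical* assignment of the cells: $G$ is its multilinear extension, and $F_0,\dots,F_m$ are defined recursively by (4). All these polynomials have total degree at most $d$. The polynomial $F_m$ is multilinear and vanishes on $\{0,1\}^m$, so it is zero. Hence a canonical assignment passes every basic test.

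We shall use the following consequence of Markov's inequality. If $D\subset\mathbb F^m$ has density $\mu$, then

$$\Pr\big[\text{some }\ell_j\text{ has }\ell_j(\tau)\in D\text{ for at least }Q/2\text{ values of }\tau\big]\le2(m+1)\mu. \tag{5}$$

**Lemma 4.2.** *Suppose that an assignment $f$ fails at most a fraction $Q^{-2}$ of the basic tests. Then $\varphi$ is satisfiable. Moreover, for some canonical assignment $\hat f$, the points that read a cell where $f\ne\hat f$ have density at most $2(m+4)Q^{-2}$.*

*Proof.* Apply Lemma 2.5 with $\gamma=Q^{-2}$ to every table, using the line $\ell_0$, and for $G$ its projection on the first $k$ coordinates. This gives an assignment $\hat f$ whose tables $\hat G,\hat F_j$ are polynomials of total degree at most $d$. The set $D$ of points that read a cell where $f\ne\hat f$ has density at most $2(m+4)\gamma$.

With probability at least $1-\gamma-4(m+1)(m+4)\gamma>1/2$, the assignment $f$ passes the test and the event in (5) does not occur. In that case $f=\hat f$ on the whole scope, because $d<Q/2$. So $\hat f$ satisfies (4) at more than half of the points $\xi$. These equations have degree at most $m+3d=7m<Q/2$. By the Schwartz–Zippel lemma they are polynomial identities.

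Hence $\hat G$ is multilinear, the $\hat F_j$ are obtained from it by (4), and $\hat F_0=\hat F_m=0$ on $\{0,1\}^m$. The clauses $z\vee\bar z\vee z$ force $\hat G$ to take values in $\{0,1\}$ on $\{0,1\}^k$. The remaining clauses show that these values satisfy $\varphi$. Thus $\hat f$ is canonical. □

Let $\mathcal T(\varphi,\eta)$ be the system whose tests are all sequences of $Q^3$ basic tests. The scope of a sequence is the union of the scopes of its members, and it accepts when all of them accept.

**Lemma 4.3.** *Fix $\eta$. The system $\mathcal T(\varphi,\eta)$ has scopes of size $(\log N)^{O(1)}$ and can be written down in quasi-polynomial time. It is satisfiable if and only if $\varphi$ is. If $\varphi$ has at most one satisfying assignment, then it is $\eta$-rigid.*

*Proof.* The first assertion holds because $m$ and $Q$ are $O(\log N)$. The second follows from the canonical assignments and Lemma 4.2.

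Let $Z$ be a set of cells, and let $\mu$ be the density of the points that read a cell of $Z$. We use the subscript $0$ for probabilities over basic tests. Two distinct labels of a basic test give distinct polynomials on one of its lines, and these differ at more than $Q/2$ values of $\tau$. Also, the $Q$ points $\ell_0(\tau)$ are uniform and pairwise independent. By (5) and the second moment inequality,

$$\operatorname{amb}_0(Z)\le2(m+1)\mu,\qquad \operatorname{hit}_0(Z)\ge\frac{Q\mu}{1+Q\mu}. \tag{6}$$

Two distinct labels of a sequence restrict to distinct labels of one of its members. So $\operatorname{amb}(Z)\le2(m+1)Q^3\mu\le\eta Q^4\mu$. On the other hand,

$$\operatorname{hit}(Z)\ge1-(1+Q\mu)^{-Q^3}\ge1-\frac1{1+Q^4\mu}\ge\frac12\min\{Q^4\mu,1\}.$$

This proves (R2).

For (R1), let $f\ne f'$ be assignments. If one of them fails more than a fraction $Q^{-2}$ of the basic tests, it passes a random sequence with probability at most $(1-Q^{-2})^{Q^3}\le1/Q\le\eta$.

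Otherwise Lemma 4.2 applies to both, with the same $\hat f$, since there is at most one canonical assignment. Let $Z$ be the set of cells where $f\ne f'$. Then $0<\mu\le4(m+4)Q^{-2}\le1/Q$. If both assignments pass a sequence and differ on its scope, then both pass the first member whose scope meets $Z$. Given that such a member exists, it is distributed as a basic test conditioned on meeting $Z$. By (6), the probability in (R1) is at most

$$\frac{\operatorname{amb}_0(Z)}{\operatorname{hit}_0(Z)}\le\frac{2(m+1)(1+Q\mu)}{Q}\le\eta.\qquad\square$$

## 5. Complexity analysis

**Theorem 5.1.** *Let $M,q,A,b$ be rational, and let $M$ be $P_*(\kappa)$ on $\ker A$ with $\kappa\le1/4$. Then one can find a solution of (2), or conclude that none exists, in time polynomial in the encoding length of the data.*

*Proof.* By Lemma 3.1, $\mathcal S$ is a polyhedron defined by inequalities taken from the data. As a function of $x'$, the left side of (3) is affine with the gradient $c$ computed in the Algorithm, and it equals $2x^Ts$ at $x'=x$. So Lemma 3.2 gives $c^Tx'<c^Tx$ for all $x'\in\mathcal S$. If $c=0$, this forces $\mathcal S=\emptyset$, and $e_1$ is a valid answer. The Algorithm is therefore a polynomial time separation oracle for $\mathcal S$, and Lemma 2.3 applies. □

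Now fix $\kappa>1/4$. Choose $\epsilon$ such that $1/\epsilon\ge4$ is an integer and

$$(1+4\kappa)(1-3\epsilon)\ge2. \tag{7}$$

Define the constants

$$K=\epsilon^{-3},\qquad r_j=(4\epsilon^{-2})^j\quad(0\le j\le K),\qquad \eta=\epsilon^5/r_K.$$

We associate a problem (2) with a test system $\mathcal T$. Its side constraints are consistency equations of Sherali–Adams type [18]. Subspaces defined by consistency equations were used to prove hardness of geometric problems in [8].

For a tuple $u$ of tests, let $|u|$ be its length and $V_u$ the union of the scopes. Let $U=\bigcup_{j=1}^K\mathcal T^{r_j}$. The components of $x$ are indexed by the triples $(u,\alpha,\beta)$, where $u\in U$ and $\alpha,\beta$ are distinct elements of $\mathbb F^{V_u}$. Put

$$q=0,\qquad (Mx)_{u\alpha\beta}=|\mathcal T|^{-|u|}\,x_{u\beta\alpha}.$$

The *marginal* on $W\subset V$ of a function on $\mathbb F^V$ is obtained by summing over the values of the cells outside $W$. The system $Ax=b$ expresses the following conditions.

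(a) $x_{u\alpha\beta}$ does not depend on $\beta$. We denote its value by $y_u(\alpha)$.

(b) $y_u(\alpha)=0$ unless $\alpha$ passes all tests in $u$.

(c) $\sum_\alpha y_u(\alpha)=1$.

(d) $y_u$ and $y_{u'}$ have the same marginal on $V_u\cap V_{u'}$, for all $u,u'\in U$.

**Lemma 5.2.** *This problem has a solution if and only if $\mathcal T$ is satisfiable.*

*Proof.* In a solution, each $y_u$ is a probability vector with $y_u(\alpha)y_u(\beta)=0$ for $\alpha\ne\beta$. So it is concentrated at one point. By (d) these points are the restrictions of a single assignment, and by (b) that assignment passes all tests. Conversely, the restrictions of such an assignment give a solution. □

It remains to verify the $P_*(\kappa)$ inequality. In Lemmas 5.3–5.6 we assume that $\mathcal T$ is $\eta$-rigid.

Fix $x\in\ker A$ and write $\Delta_u(\alpha)=x_{u\alpha\beta}$. These functions satisfy (b) and (d), and each has sum zero. If $V$ is contained in some $V_u$ with $u\in U$, then (d) gives a well defined marginal $\Delta_V$. Put

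$$t_V=\frac12\sum_\alpha|\Delta_V(\alpha)|,\qquad \chi_V(\alpha,\beta)=\frac12\Big(\Delta_V(\alpha)-\Delta_V(\beta)-\sum_{\omega\ne\alpha,\beta}|\Delta_V(\omega)|\Big)\quad(\alpha\ne\beta).$$

Let $\chi_V$ be the maximum of $0$ and all $\chi_V(\alpha,\beta)$. It measures how far one positive and one negative entry dominate $\Delta_V$. The positive and negative parts of $\Delta_V$ both have sum $t_V$, and $t_W\le t_V$ for $W\subset V$.

Every tuple $u$ of length at most $r_K$ can be padded to length $r_K$ by repeating a test. So these quantities are defined for $V=V_u$, and we denote them by $\Delta_u,t_u,\chi_u$. Put

$$T_j=\big(\mathbb E_{u\in\mathcal T^{r_j}}\,t_u^2\big)^{1/2},\qquad\text{so that}\qquad T_0\le T_1\le\dots\le T_K.$$

**Lemma 5.3.** *Let $\chi=\chi_V(\alpha,\beta)>0$ and $W\subset V$.*

(i) *$\chi\le\Delta_V(\alpha)\le t_V$ and $\chi\le-\Delta_V(\beta)\le t_V$.*

(ii) *If $\alpha|_W\ne\beta|_W$, then $\chi_W(\alpha|_W,\beta|_W)\ge\chi$.*

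(iii) *If $\alpha|_W=\beta|_W$, then $t_W\le t_V-\chi$.*

*Proof.* (i): Since $\Delta_V$ has sum zero, $\sum_{\omega\ne\alpha,\beta}|\Delta_V(\omega)|\ge|\Delta_V(\alpha)+\Delta_V(\beta)|$. Hence $\chi\le\min\{\Delta_V(\alpha),-\Delta_V(\beta)\}$. The upper bounds are clear.

(ii): Expand the marginals in $2\chi_W(\alpha|_W,\beta|_W)$. The entries at $\alpha$ and $\beta$ contribute $\Delta_V(\alpha)-\Delta_V(\beta)$. By the triangle inequality, the others contribute at least $-\sum_{\omega\ne\alpha,\beta}|\Delta_V(\omega)|$.

(iii): The entries at $\alpha$ and $\beta$ are added together in the marginal. By (i), this lowers the sum of the absolute values by at least $2\chi$. □

**Lemma 5.4.** *For $1\le j\le K$ and random $u\in\mathcal T^{r_j}$ we have $\mathbb E\chi_u^2\le2T_0^2$.*

*Proof.* Fix $\lambda>0$, and let $Z$ be the set of cells $v$ with $t_{\{v\}}\ge\lambda$. Suppose that $\chi_u(\alpha,\beta)\ge\lambda$. By Lemma 5.3 (i) and (b), both $\alpha$ and $\beta$ pass all tests in $u$. By Lemma 5.3 (i) and (ii), every cell where they differ lies in $Z$. So some test in $u$ has two distinct labels that agree outside $Z$. Since $r_j\le1/\eta$, (R2) gives

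$$\Pr[\chi_u\ge\lambda]\le\min\{r_j\operatorname{amb}(Z),1\}\le2\operatorname{hit}(Z)\le2\Pr_{i\in\mathcal T}[t_{V_i}\ge\lambda].$$

Multiply by $2\lambda$ and integrate over $\lambda>0$. □

Call $u=(i_1,\dots,i_r)$ *exceptional* if there are $\alpha,\beta$ with $\chi_u(\alpha,\beta)>\epsilon t_u$ that differ on $V_{i_l}$ for more than $4/\epsilon$ positions $l$. In the next proof we predict the label at one position from the other positions, an idea related to the analysis of repeated games in [4].

**Lemma 5.5.** *For $1\le j\le K$ and random $u\in\mathcal T^{r_j}$ we have*

$$\mathbb E\big[t_u^2\,\mathbf 1\{u\text{ is exceptional}\}\big]\le\epsilon T_j^2.$$

*Proof.* For $w\in\mathcal T^{r_j-1}$ and $\omega\in\mathbb F^{V_w}$, define an assignment $f_{w,\omega}$ of all cells as follows. On $V_w$ it equals $\omega$. At a cell $v\notin V_w$ it takes a value $a$ that maximizes $|\Delta_{V_w\cup\{v\}}(\omega,a)|$, with ties broken by a fixed rule. This marginal exists because $v$ lies in some scope.

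Say that a test $i$ is *special for $w$* if there are $\alpha',\beta'$ with

$$\Delta_w(\alpha')>\epsilon t_w,\qquad -\Delta_w(\beta')>\epsilon t_w$$

such that $f_{w,\alpha'}$ and $f_{w,\beta'}$ both pass $i$ and differ on $V_i$. For fixed $w$ there are at most $1/\epsilon$ choices for each of $\alpha'$ and $\beta'$. By (R1), a random test is special for $w$ with probability at most $\eta\epsilon^{-2}$.

Let $u$ be exceptional, with the pair $\alpha,\beta$, and put $\chi=\chi_u(\alpha,\beta)$. Write $u^l$ for $u$ with position $l$ deleted. Let $\nu_l(\alpha)$ be the sum of $|\Delta_u(\omega)|$ over all $\omega\ne\alpha$ that agree with $\alpha$ on $V_{u^l}$. These sets of $\omega$ are disjoint for different $l$, because $V_{u^l}\cup V_{u^{l'}}=V_u$ when $l\ne l'$. Hence $\sum_l\nu_l(\alpha)\le2t_u$, and at most $2/\epsilon$ positions have $\nu_l(\alpha)\ge\chi$. The same holds for $\beta$.

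So there is a position $l$ such that $\alpha$ and $\beta$ differ on $V_{i_l}$ and $\nu_l(\alpha),\nu_l(\beta)<\chi$. Put $w=u^l$, and let $\alpha',\beta'$ be the restrictions of $\alpha,\beta$ to $V_w$. They are distinct, since $\alpha$ and $\beta$ differ at more than one position. By Lemma 5.3,

$$t_w\ge\min\{\Delta_w(\alpha'),-\Delta_w(\beta')\}\ge\chi>\epsilon t_u\ge\epsilon t_w.$$

For $v\in V_u\setminus V_w$ and $a\ne\alpha(v)$, the triangle inequality gives

$$|\Delta_{V_w\cup\{v\}}(\alpha',\alpha(v))|-|\Delta_{V_w\cup\{v\}}(\alpha',a)|\ge|\Delta_u(\alpha)|-\nu_l(\alpha)>0.$$

Thus $f_{w,\alpha'}=\alpha$ on $V_u$, and likewise $f_{w,\beta'}=\beta$ on $V_u$. Both pass $i_l$ by (b).

We have shown that every exceptional $u$ has a position $l$ such that $i_l$ is special for $u^l$ and $t_u\le t_{u^l}/\epsilon$. For each fixed $l$, the test $i_l$ is independent of $u^l$. The expectation in the lemma is therefore at most

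$$\sum_{l=1}^{r_j}\epsilon^{-2}\,\mathbb E\big[t_{u^l}^2\,\mathbf 1\{i_l\text{ is special for }u^l\}\big]\le r_j\,\eta\,\epsilon^{-4}\,T_j^2\le\epsilon T_j^2.\qquad\square$$

**Lemma 5.6.** *$M$ is $P_*(\kappa)$ on $\ker A$.*

*Proof.* Consider the products $\Delta_u(\alpha)\Delta_u(\beta)$ over ordered pairs $\alpha\ne\beta$. The negative ones have sum $-2t_u^2$, and the positive ones have sum $2t_u^2-\sum_\alpha\Delta_u(\alpha)^2$.

If $\Delta_u\ne0$ and $\alpha,\beta$ are a maximizer and a minimizer of $\Delta_u$, then $\chi_u(\alpha,\beta)=\max\Delta_u-\min\Delta_u-t_u$. Hence

$$\sum_\alpha\Delta_u(\alpha)^2\le t_u(\max\Delta_u-\min\Delta_u)\le t_u^2+\chi_ut_u.$$

With $E_j=\mathbb E_{u\in\mathcal T^{r_j}}\,\chi_ut_u$ we obtain

$$\sigma_-(x,Mx)=2\sum_{j=1}^KT_j^2,\qquad \sigma_+(x,Mx)\ge\sum_{j=1}^K(T_j^2-E_j). \tag{8}$$

Fix $j\ge1$ and let $u\in\mathcal T^{r_j}$ be random. Let $u'$ be its subtuple on an independent random set of $r_{j-1}$ positions. Then $u'$ is uniform in $\mathcal T^{r_{j-1}}$ and $t_{u'}\le t_u$. We claim that if $u$ is not exceptional, then

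$$\chi_ut_u\le\mathbb E\big[t_u^2-t_{u'}^2\,\big|\,u\big]+\epsilon t_u^2. \tag{9}$$

This is clear if $\chi_u\le\epsilon t_u$. Otherwise a pair $\alpha,\beta$ attaining $\chi_u$ differs on the scopes of at most $4/\epsilon$ positions. The probability that $u'$ includes one of them is at most $(4/\epsilon)\,r_{j-1}/r_j=\epsilon$. If it includes none, Lemma 5.3 (iii) gives $t_u^2-t_{u'}^2\ge\chi_ut_u$. Since $\chi_u\le t_u$, (9) follows.

For exceptional $u$ we use $\chi_ut_u\le t_u^2$ and Lemma 5.5. Together with (9) this yields

$$E_j\le T_j^2-T_{j-1}^2+2\epsilon T_j^2. \tag{10}$$

Let $j_0$ be the largest index in $\{0,\dots,K\}$ with $T_{j_0}\le T_0/\epsilon$. For $j>j_0$, Lemma 5.4 and the Cauchy–Schwarz inequality give $E_j\le\sqrt2\,T_0T_j\le2\epsilon T_j^2$. For $j\le j_0$ we use (10), where the differences telescope. Since

$$T_{j_0}^2\le\epsilon^{-2}T_0^2=\epsilon KT_0^2\le\epsilon\sum_{j=1}^KT_j^2,$$

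we get

$$\sum_{j=1}^KE_j\le T_{j_0}^2+2\epsilon\sum_{j=1}^KT_j^2\le3\epsilon\sum_{j=1}^KT_j^2.$$

By (7) and (8), $\sigma_-\le\frac{2}{1-3\epsilon}\sigma_+\le(1+4\kappa)\sigma_+$. As $x\in\ker A$ was arbitrary, the lemma is proved. □

We can now prove the main result.

**Theorem 5.7.** *Fix $\kappa>1/4$. If $\mathrm{CP}(\kappa)$ can be decided in quasi-polynomial time, then every problem in NP has a randomized quasi-polynomial algorithm with one-sided error. This holds even if the instances are restricted to those in which $q=0$ and $M$ is a direct sum of blocks $\begin{pmatrix}0&w\\w&0\end{pmatrix}$ with $w>0$.*

*Proof.* Let $\varphi$ be a 3-CNF formula of length $N$ with at most one satisfying assignment. Form the problem (2) associated with $\mathcal T(\varphi,\eta)$. Its data have the stated form. The numbers $r_K$ and $\eta$ depend only on $\kappa$, so by Lemma 4.3 the construction takes quasi-polynomial time in $N$. By Lemmas 4.3 and 5.6 it gives an instance of $\mathrm{CP}(\kappa)$. By Lemmas 4.3 and 5.2 this instance is solvable exactly when $\varphi$ is satisfiable. The assumed algorithm therefore decides such formulas in quasi-polynomial time.

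Given an arbitrary formula, apply Lemma 2.4 independently polynomially many times. Run the procedure above on each output, stopping it at its time bound, and accept if some run reports a solution. An unsatisfiable formula is never accepted, because all its outputs are unsatisfiable and so meet the promise. A satisfiable formula is accepted with probability at least $1/2$. □

**Remark 5.8.** Assume that NP does not have randomized quasi-polynomial algorithms. Then Theorems 5.1 and 5.7 show that, for fixed $\kappa\ge0$, the problem $\mathrm{CP}(\kappa)$ is decidable in polynomial time if and only if $\kappa\le1/4$. Our reduction has quasi-polynomial size, and we have not proved the same conclusion under the weaker assumption $\mathrm{NP}\ne\mathrm{RP}$.

## References

[1] M. Anitescu, G. Lesaja, and F.A. Potra, *Equivalence between different formulations of the linear complementarity problem*, Optim. Methods Softw. **7** (1997), 265–290.

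[2] L. Babai, L. Fortnow, and C. Lund, *Non-deterministic exponential time has two-prover interactive protocols*, Comput. Complexity **1** (1991), 3–40.

[3] M. E.-Nagy and L.A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701 (2026).

[4] U. Feige and J. Kilian, *Two-prover protocols—low error at affordable rates*, SIAM J. Comput. **30** (2000), 324–346.

[5] M.S. Gowda, *On the extended linear complementarity problem*, Math. Programming **72** (1996), 33–50.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[7] O. Güler, *Generalized linear complementarity problems*, Math. Oper. Res. **20** (1995), 441–448.

[8] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Trans. Algorithms **12** (2016), no. 1.

[9] T. Illés, J. Peng, C. Roos, and T. Terlaky, *A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems*, SIAM J. Optim. **11** (2000), 320–340.

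[10] M.-K. Kim and G.-M. Cho, *Complexity analysis of IPM for $P_*(\kappa)$ LCPs based on eligible kernel functions*, East Asian Math. J. **25** (2009), 55–68.

[11] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science **538**, Springer, Berlin, 1991.

[12] M.K. Kozlov, S.P. Tarasov, and L.G. Khachiyan, *Polynomial solvability of convex quadratic programming*, Soviet Math. Dokl. **20** (1979), 1108–1111.

[13] G. Lesaja and C. Roos, *Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems*, SIAM J. Optim. **20** (2010), 3014–3039.

[14] H. Ma, L.A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815 (2026).

[15] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

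[16] R. Rubinfeld and M. Sudan, *Robust characterizations of polynomials with applications to program testing*, SIAM J. Comput. **25** (1996), 252–271.

[17] A. Shen, *IP = PSPACE: simplified proof*, J. ACM **39** (1992), 878–880.

[18] H.D. Sherali and W.P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math. **3** (1990), 411–430.

[19] L.G. Valiant and V.V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci. **47** (1986), 85–93.
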